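# A Short Proof of Sequential Additivity in Distributionally Robust Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust ranking and selection compares $k$ simulated alternatives by their worst-case means over $m$ input distributions. Li, Wan, and Hong (2025) proved that their additive allocation procedure almost surely samples exactly $k+m-1$ of the $km$ scenarios infinitely often. We give a two-step proof of this theorem in which each step looks at a single pair of scenarios. It rests on the strong law of large numbers and Kolmogorov's zero–one law, and needs no boundary, last exit time, tail bound, or exclusion of ties. The argument also covers general additive allocation procedures, for which it removes the assumptions of normality, independence across scenarios, and unit allocations.

## 1. Introduction

In ranking and selection (R&S), a simulation budget is divided among finitely many alternatives in order to find the one with the best mean (Bechhofer 1954, Hong et al. 2021). When the input distribution is uncertain, distributionally robust R&S (DRR&S) evaluates each of $k$ alternatives under $m$ candidate distributions and ranks the alternatives by their worst-case means (Fan et al. 2020). This creates $km$ scenarios. Static and oracle analyses nevertheless suggest that only $k+m-1$ of them deserve much of the budget, a property called *additivity* (Gao et al. 2017, Fan et al. 2020).

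Li, Wan, and Hong (2025), hereafter LWH, establish a sequential form of this property. Their main theorem (Theorem 3 there) says that the additive allocation (AA) procedure almost surely samples exactly $k+m-1$ scenarios infinitely often. Their proof, the only one we know, has two layers. Across alternatives, it fixes a boundary, counts rounds by two families of last exit times, and shows that these times are finite through a Gaussian tail bound. Within an alternative, it shows that the tail minima of the sample means are attained and are distinct, and then compares them. The boundary-crossing approach goes back to the study of greedy R&S by Li, Fan, and Hong (2023).

The inner layer has close relatives in the bandit literature. Hedden and Raghavan (2026, Lemma 8) observe that the smaller of two sample means never increases under greedy sampling, and they use this alongside the law of the iterated logarithm. Zhou et al. (2026) use a similar monotonicity at switching times to show that greedy rules for Bernoulli bandits settle on one arm. These results concern purely greedy sampling. They leave the outer layer untouched, where one must show that AA eventually becomes greedy within every non-best alternative.

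We ask two questions. *Can the whole theorem be proved without the boundary-crossing analysis* (Question 1)? *Which of its assumptions are needed* (Question 2)?

*Each layer reduces to one pair of scenarios.* Whenever AA mistakes the best alternative, some pair of scenarios has its sample means in the wrong order. Such pairs are familiar from static error bounds (Fan et al. 2020). Our observation is that AA samples *both* members of the pair in that same round. The usual consistency argument by the strong law then settles the outer layer at once. For the inner layer, we apply the monotonicity noted by Hedden and Raghavan to two scenarios of one alternative. This answers Question 1.

*Finite means and nonconstant outputs suffice.* The same two steps handle the general additive allocation (GAA) procedures, for which LWH give a separate and longer argument (Theorem 5 there). They also allow discrete or heavy-tailed outputs, common random numbers, and batch sampling. This answers Question 2.

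LWH also use boundary crossing to bound the finite-budget error probability and to study which scenarios survive. Those are separate results, and we do not reprove them.

Section 2 sets up the problem, and Section 3 describes AA and makes two observations about a single round. Section 4 proves the main theorem in full. Section 5 treats GAA, and Section 6 concludes. The E-Companion proves the matching lower bound and the generalization; the main proof uses neither.

## 2. Problem Formulation and Preliminaries

Let $k,m\ge2$. Scenario $(i,j)$ is alternative $i\in\{1,\dots,k\}$ under input distribution $j\in\{1,\dots,m\}$. Each scenario has an infinite stream of i.i.d. outputs with mean $\mu_{ij}$, and sampling the scenario reveals the next entry of its stream. Let $\bar X_{ij}(n)$ be the average of the first $n$ entries. Until Section 5 we use the model of LWH: the streams are independent, and the outputs are $\mathcal N(\mu_{ij},\sigma_{ij}^2)$ with $\sigma_{ij}>0$.

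The best alternative minimizes $\max_j\mu_{ij}$ and is assumed unique. We choose labels, unknown to the procedure, such that

$$
\mu_{i1}=\max_j\mu_{ij}\quad\text{for all } i,\qquad \mu_{11}<\mu_{21}\le\dots\le\mu_{k1}. \tag{2.1}
$$

Means may be tied within an alternative.

A procedure makes each decision from its past observations and, possibly, an independent random seed. As in LWH, the budget $N$ only determines when sampling stops. The final sample size $n_{ij}(N)$ of scenario $(i,j)$ is therefore nondecreasing in $N$, and the scenario is *sampled infinitely often* if $n_{ij}(N)\to\infty$.

**Definition 1.** *A procedure is consistent if, on every instance, the probability that it selects the best alternative tends to one as $N\to\infty$.*

The following result explains the significance of the number $k+m-1$. Section EC.1 gives a short proof.

**Theorem 1 (Sampling Lower Bound; LWH, Theorem 1).** *Suppose that the second-best alternative is unique. Almost surely, a consistent procedure samples infinitely often every scenario of alternative 1 and at least one scenario of each other alternative.*

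## 3. The Procedure and Its Budget Allocation Analysis

Section 3.1 recalls AA. Section 3.2 records the two facts about its rounds that the proof uses.

### 3.1. The Additive Allocation Procedure

Let $Y_{ij}(t)$ be the sample mean of scenario $(i,j)$ at the start of round $t$, and let $W_i(t)=\max_jY_{ij}(t)$. Ties may be broken in any way.

> **Procedure 1: Additive Allocation (AA).**
>
> Sample every scenario once. Then, in rounds $t=1,\dots,\lfloor (N-km)/(k+m-1)\rfloor$:
>
> 1. For each $i$, choose an *empirical worst case* $\hat j_i\in\arg\max_jY_{ij}(t)$.
> 2. Choose a *current best* $\hat b\in\arg\min_iW_i(t)$.
> 3. (*$m$-step*) Sample every scenario of $\hat b$ once.
> 4. (*$k$-step*) Sample $(i,\hat j_i)$ once for each $i\ne\hat b$.
>
> Select an alternative that was the current best most often.

We let the rounds continue forever, so that each budget corresponds to an initial segment of one run.

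### 3.2. Two Scenarios at a Time: A Pairwise Perspective

The first observation compares scenarios of different alternatives.

**Observation 1.** *Suppose that in round $t$ we have $\hat b=i\ne1$ and $\hat j_1=j$. Then $(i,1)$ and $(1,j)$ are both sampled in that round, and $Y_{i1}(t)\le Y_{1j}(t)$.*

Indeed, the $m$-step samples $(i,1)$, the $k$-step samples $(1,j)$, and

$$
Y_{i1}(t)\le W_i(t)\le W_1(t)=Y_{1j}(t).
$$

The second compares scenarios of the same alternative. It is the monotonicity of Hedden and Raghavan (2026).

**Observation 2.** *If $i$ is not the current best in round $t$, then for all $j\ne\ell$,*

$$
\min\{Y_{ij}(t+1),Y_{i\ell}(t+1)\}\le\min\{Y_{ij}(t),Y_{i\ell}(t)\}.
$$

Indeed, if neither scenario is sampled, nothing changes. Otherwise, say $\hat j_i=j$. Then $Y_{i\ell}(t)$ is the minimum on the right, and it does not change.

## 4. Properties of the Additive Allocation Procedure

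Section 4.1 supplies the probabilistic input. The argument in Section 4.2 is then deterministic.

### 4.1. Properties of Sample Means

**Lemma 1 (Convergence and Visits Below the Mean).** *Almost surely, for every scenario $(i,j)$:*

*(a) $\bar X_{ij}(n)\to\mu_{ij}$;*

*(b) $\bar X_{ij}(n)<\mu_{ij}$ for infinitely many $n$.*

*Proof.* Both facts are classical. Part (a) is the strong law of large numbers. For (b), each $Z_n=\sqrt n\,(\bar X_{ij}(n)-\mu_{ij})/\sigma_{ij}$ is standard normal, so

$$
\Pr\{\liminf_n Z_n\le-1\}\ge\Pr\{Z_n\le-1\text{ infinitely often}\}\ge\limsup_n\Pr\{Z_n\le-1\}>0.
$$

Changing finitely many outputs does not change $\liminf_n Z_n$. By Kolmogorov's zero–one law, the probability on the left is one. ∎

### 4.2. Additive Properties

**Theorem 2 (Sequential Additivity; LWH, Theorem 3).** *Almost surely, AA samples infinitely often all $m$ scenarios of alternative 1 and exactly one scenario of each other alternative. In particular,*

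$$
\sum_{i=1}^k\sum_{j=1}^m\mathbf 1\Big\{\lim_{N\to\infty}n_{ij}(N)=\infty\Big\}=k+m-1\qquad\text{almost surely.}
$$

*Proof.* Fix a sample path on which Lemma 1 holds.

*Step 1: Alternative 1 is the current best from some round $t_0$ on.* Otherwise, one of the finitely many pairs $(i,j)$ in Observation 1 occurs in infinitely many rounds. Then $(i,1)$ and $(1,j)$ are both sampled infinitely often, and $Y_{i1}(t)\le Y_{1j}(t)$ in those rounds. By Lemma 1(a), $\mu_{i1}\le\mu_{1j}\le\mu_{11}$, contradicting (2.1). Hence $t_0$ exists, and the $m$-steps sample every scenario of alternative 1 infinitely often.

*Step 2: Each alternative $i\ne1$ has exactly one scenario sampled infinitely often.* It has at least one, since it is sampled in every round. Suppose it has two, $j$ and $\ell$, with $\mu_{ij}\le\mu_{i\ell}$. The sequence $\min\{Y_{ij}(t),Y_{i\ell}(t)\}$ is nonincreasing for $t\ge t_0$ by Observation 2, and it converges to $\mu_{ij}$ by Lemma 1(a). Therefore

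$$
Y_{ij}(t)\ge\mu_{ij}\qquad\text{for all }t\ge t_0. \tag{4.1}
$$

The sample size of $(i,j)$ passes through every large integer, so this contradicts Lemma 1(b). ∎

Step 1 also shows that, almost surely, AA selects alternative 1 for all large $N$. By bounded convergence, AA is consistent, which is Theorem 2 of LWH.

Convergence of the sample means alone would not suffice in Step 2. If $\bar X_{ij}(n)=\mu_{i1}+1/n$ for all $j$ and $n$, the $k$-step would always choose a least-sampled scenario of alternative $i$, and all $m$ would be sampled forever. Lemma 1(b) excludes such paths.

## 5. Generalization

We now relax both the sampling rule and the output model.

### 5.1. General Procedure Design

A GAA procedure starts with $n_0\ge1$ observations per scenario and chooses $\hat j_i$ and $\hat b$ as AA does. Its $m$-step divides $\Delta_m$ observations among the scenarios of $\hat b$. Its $k$-step divides $\Delta_k$ observations among the scenarios $(i,\hat j_i)$ with $i\ne\hat b$. The positive integers $\Delta_m$ and $\Delta_k$ are fixed, but the divisions may be adaptive and may skip scenarios. The final selection rule is unchanged.

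**Assumption 1 (Exploration in $m$-Steps).** *Almost surely, if an alternative is the current best in infinitely many rounds, then each of its scenarios is sampled in infinitely many $m$-steps.*

**Assumption 2 (Exploration in $k$-Steps).** *Almost surely, if an alternative differs from the current best in infinitely many rounds, then it is sampled in infinitely many $k$-steps.*

These are the exploration conditions of LWH, without their further requirement that a $k$-step give each scenario at most one observation. AA satisfies both.

### 5.2. Additive Properties of the General Design

**Theorem 3 (Consistency and Additivity of GAA).** *Suppose that (2.1) holds and that each stream is i.i.d. from a nondegenerate distribution with finite mean. The streams may depend on one another arbitrarily. Under Assumptions 1 and 2, a GAA procedure is consistent and satisfies the conclusion of Theorem 2.*

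This contains Theorem 5 of LWH. The proof, in Section EC.2, follows the two steps above. Dependence across streams is harmless because each probabilistic fact used concerns a single stream. Nondegeneracy cannot be dropped: if all scenarios of a non-best alternative return the same constant, a rotating tie-breaking rule samples each of them forever.

## 6. Conclusion

Sequential additivity follows from two features of a single round. Across alternatives, a wrong choice of the current best triggers sampling of a misordered pair, so it cannot recur forever. Within a non-best alternative, the smaller of two sample means can only fall. If both scenarios were sampled forever, one sample mean would eventually stay at or above its expectation, which has probability zero. Since neither feature depends on the output distribution, pairwise arguments may also be useful for selection problems with more than two minimax layers.

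---

# E-Companion

## EC.1. Technical Supplement to Section 2

### EC.1.1. Proof of Theorem 1

We use the two perturbations of LWH, with absolute continuity in place of their truncated likelihood-ratio estimate.

*Proof.* Define a set of scenarios $\mathcal S$ and new means $\mu'$ in either of two ways:

- Take $\mathcal S=\{(1,j)\}$ for some $j$, and raise its mean above $\mu_{21}$. Alternative 2 becomes the unique best.
- Take $\mathcal S=\{(i,1),\dots,(i,m)\}$ for some $i\ne1$, and set all these means below $\mu_{11}$. Alternative $i$ becomes the unique best.

Let $n_{\mathcal S}(N)$ be the total sample size of $\mathcal S$. It suffices to show that $n_{\mathcal S}(N)\to\infty$ almost surely under $\mu$.

Fix a positive integer $M$. Let $\mathcal G$ be the $\sigma$-field generated by the seed, the streams outside $\mathcal S$, and the first $M$ entries of each stream in $\mathcal S$. On $\mathcal G$, the measure $\Pr_\mu$ is absolutely continuous with respect to $\Pr_{\mu'}$, because they differ only in the means of finitely many independent normal coordinates.

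Let $\hat b_N$ be the final selection, and let $D_N=\{n_{\mathcal S}(N)\le M,\ \hat b_N=1\}$. This event lies in $\mathcal G$: the data generating $\mathcal G$ determine the run until it ends or requests an $(M+1)$st observation from $\mathcal S$. Consistency under $\mu'$ gives $\Pr_{\mu'}(D_N)\to0$, so $\Pr_\mu(D_N)\to0$ by absolute continuity. Consistency under $\mu$ now gives

$$
\Pr\nolimits_\mu\Big\{\sup_{N'}n_{\mathcal S}(N')\le M\Big\}\le\Pr\nolimits_\mu(D_N)+\Pr\nolimits_\mu\{\hat b_N\ne1\}\longrightarrow0 .
$$

A union over $M$ completes the proof. ∎

## EC.2. Technical Supplement to Section 5

### EC.2.1. Preliminaries

A batch can skip an isolated sample size at which the sample mean is low, so we strengthen Lemma 1(b). We use the classical fact that a random walk $S_n$ with i.i.d., nondegenerate, mean-zero increments satisfies $\liminf_nS_n=-\infty$ almost surely (Chung and Fuchs 1951; Feller 1971, Section XII.2).

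**Lemma EC.1 (Runs Below the Mean).** *Let $\bar X(n)$ be the running average of i.i.d. nondegenerate variables with finite mean $\mu$, and let $d\ge1$ be an integer. Almost surely, there are infinitely many $n$ such that $\bar X(n+r)<\mu$ for all $0\le r<d$.*

*Proof.* Let $S_0=0$ and $S_n=n(\bar X(n)-\mu)$. For $L=1,2,\dots$, let $\tau_L$ be the first $n$ with $S_n<-L$. These stopping times are almost surely finite and tend to infinity. By the strong Markov property,

$$
\Pr\{S_{\tau_L+r}<0\text{ for all }0\le r<d\}\ \ge\ \Pr\Big\{\max_{0\le r<d}S_r\le L\Big\}\longrightarrow1\quad\text{as }L\to\infty.
$$

Hence, almost surely, the event on the left occurs for infinitely many $L$. ∎

### EC.2.2. Proof of Theorem 3

*Proof.* Fix a sample path on which Assumptions 1 and 2 hold, and on which every stream satisfies the strong law and Lemma EC.1 with $d=\Delta_k$. Each $Y_{ij}(t)$ either is eventually constant or tends to $\mu_{ij}$. Thus each $W_i(t)$ has a limit $w_i$.

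*Step 1.* Suppose that some $i\ne1$ is the current best infinitely often, so that $w_i\le w_1$. By Assumption 1, $(i,1)$ is sampled infinitely often, so $\mu_{i1}\le w_i$. By Assumption 2, some $(1,j)$ is sampled in infinitely many $k$-steps. In those rounds $W_1(t)=Y_{1j}(t)$, so $w_1=\mu_{1j}$. Thus

$$
\mu_{i1}\le w_i\le w_1=\mu_{1j}\le\mu_{11},
$$

contradicting (2.1). Alternative 1 is therefore the current best from some round $t_0$ on. Consistency follows by bounded convergence, and Assumption 1 shows that all scenarios of alternative 1 are sampled infinitely often.

*Step 2.* Fix $i\ne1$. By Assumption 2, at least one of its scenarios is sampled infinitely often. Suppose that two are, $j$ and $\ell$, with $\mu_{ij}\le\mu_{i\ell}$. Observation 2 holds for GAA, because a $k$-step can change only the empirical worst case of alternative $i$. Hence (4.1) follows as before.

After round $t_0$, the sample size of $(i,j)$ tends to infinity in increments of at most $\Delta_k$. It therefore lands in every sufficiently late block of $\Delta_k$ consecutive integers. By Lemma EC.1, $Y_{ij}(t)<\mu_{ij}$ for some $t\ge t_0$, contradicting (4.1). ∎
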